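# THE ACCURACY AND THE NUMBER OF ITERATIONS OF A FIXED POINT ALGORITHM FOR CONCAVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Introduction

Scarf's combinatorial algorithm [16] was applied to concave programming by Hansen [5]. He assumed twice differentiable functions, a bounded feasible region and a strictly feasible point. He proved that, as the grid denominator $D$ increases, a subsequence of the approximations converges to a solution of the Kuhn–Tucker conditions, but gave no bound for the error. He also noticed, in three runs on one quadratic problem, that the number of iterations was nearly proportional to $D$.

In this paper we determine the order of the error and of the number of iterations. We consider differentiable concave programs in $d$ variables with a nonempty bounded feasible region.

Suppose the gradients are Lipschitz and a strictly feasible point exists. Then Hansen's multipliers lie within $O(1/D)$ of the set of Kuhn–Tucker vectors, and his objective value is in error by $O(1/D)$. The final basis also gives an upper bound for the optimal value with error $O(1/D^2)$. All three orders are attained. No second order condition, uniqueness or strict complementarity is needed. If the constraints are tested with a suitable tolerance, the existence of a Kuhn–Tucker vector may replace strict feasibility (Theorem 1). Different columns, each requiring a quadratic subproblem, give a point whose objective error and infeasibility are $O(1/D^2)$, with an explicit constant (Theorem 2).

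We then count the iterations with Hansen's own columns, starting at the origin and breaking ties lexicographically. The number is $O(D)$ for every concave quadratic program with affine constraints, however degenerate (Theorem 3). It is also $O(D)$ for almost every affine perturbation of a problem with Lipschitz gradients (Theorem 4). In general, however, linear growth fails. For polynomial problems with $d\ge3$ the number is $O(D^{d-1})$, and for each $\varepsilon>0$ there is a fixed problem requiring $D^{d-1-\varepsilon}$ iterations for all large $D$ (Theorem 5).

The constants, usually written $C$ or $c$, depend on the problem and its dimension but not on $D$. No claim of polynomial running time is made.

## Primitive Sets and Feasible Bases

Let $e_1,\dots,e_d$ be the unit vectors of $\mathbb R^d$ and $e$ their sum. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the sum of absolute values. Given $q>0$, put
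$$h=q/D,\qquad \delta=h\sqrt d,\qquad S=\{z\ge0:\ e\cdot z\le q\}.$$
With each $z$ we associate Hansen's dummy variable $z_0=q-e\cdot z$ and the partial sums $s_i=z_i+\dots+z_d$, $1\le i\le d$. The grid consists of the $v\in h\mathbb Z^d$ with $-h\le v_i\le q+h$ for $i=0,\dots,d$. A grid point is *proper* if it lies in $S$.

We take as our definition the characterization in [5, Theorem 1]; see also Kuhn [8].

**Definition.** A set of $d+1$ grid points is *primitive* if it can be arranged in a cycle in which each step transfers the amount $h$ from a coordinate $i$ to the coordinate $i-1\pmod{d+1}$, every $i$ being used once.

On a primitive set the values of each $v_i$, and of each $s_i$, are two consecutive multiples of $h$. In particular the diameter is at most $\delta$.

Suppose that each proper point $v$ has a label $a(v)\in\mathbb R^d$. We form a matrix with rows $0,\dots,d$. The column of a proper point is $(1,e+a(v))$. The column of any other point is the unit vector in the row of its first negative coordinate. The right hand side is $b=(1,e)$.

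The nonnegative solutions form a bounded set, since row 0 bounds the weights of the proper points. Hence, by [5, Theorem 2], there is a primitive set whose columns form a feasible basis. We call any such set *terminal*.

Let $w_j$ be the weight of the proper member $v^j$, and let $u_0$ and $u=(u_1,\dots,u_d)$ be the weights of the unit columns. The equations become
$$u_0+\sum w_j=1,\qquad \sum w_j\,a(v^j)+u=u_0e. \tag{1}$$
In a terminal set, $u_i>0$ implies $v_i\le0$ for every member. It follows that $\sum w_j>0$, for otherwise all $d+1$ of the $u_i$ would equal one. It also follows that, for $z$ in the convex hull of the proper members,
$$u\cdot z=0,\qquad (u-u_0e)\cdot(z'-z)\ge0\quad\text{for all }z'\in S. \tag{2}$$
Whenever $\sum w_j>0$, angle brackets denote the mean over the proper members with weights proportional to $w_j$, and $\bar z=\langle v\rangle$.

## The Concave Programming Problem

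The problem is
$$\max g(z)\quad\text{subject to}\quad f_k(z)\le0\ \ (k=1,\dots,m),\qquad z\ge0.$$
The functions $f_0=-g,f_1,\dots,f_m$ are convex and differentiable on $\mathbb R^d$. The feasible region is nonempty and lies in $\{e\cdot z<q\}$. We fix an optimal solution $z^*$ and put $g^*=g(z^*)$.

The set $\Lambda$ of Kuhn–Tucker vectors consists of the $\lambda\ge0$ such that
$$g(z)-\sum\lambda_kf_k(z)\le g^*\quad\text{for all }z\ge0.$$
Equivalently, for some $\nu$,
$$\nabla g(z^*)-\sum\lambda_k\nabla f_k(z^*)+\nu=0,\qquad \nu\cdot z^*-\sum\lambda_kf_k(z^*)=0,\qquad \lambda,\nu\ge0. \tag{3}$$

On the set of points within distance 1 of $S$, let $G>0$ bound the gradients of $f_0,\dots,f_m$. Let $\omega(t)$ be the largest value of $|\nabla f_k(z)-\nabla f_k(z')|$ over all $k$ and all pairs in this set with $|z-z'|\le t$. Differentiable convex functions have continuous gradients, so $\omega(t)\to0$ as $t\to0$. Moreover $\omega(ct)\le(c+1)\omega(t)$, and on this set
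$$0\le f_k(z)-f_k(v)-\nabla f_k(v)\cdot(z-v)\le|z-v|\,\omega(|z-v|). \tag{4}$$

The fixed point approach to this problem was developed further by Eaves [2], Merrill [10] and Saigal [15], whose work covers nondifferentiable functions. Saigal [14] obtained rates of convergence for smooth equations with a nonsingular Jacobian. Hansen's labels, however, are discontinuous. The usual error bounds for multipliers, such as that of Hager and Gowda [4], estimate the point and the multipliers together under a second order condition. We estimate the multipliers without knowing how far the point is from the optimal set.

As for iterations, Todd [17] counted the simplices met by a straight segment, and showed in [18] that their number along a homotopy path can be exponential in the dimension. The lower bounds of Hirsch, Papadimitriou and Vavasis [6] concern general mappings which change with the required accuracy, whereas Theorem 5 concerns a fixed concave polynomial. The closest result to Theorem 4 known to us is the smoothed analysis of Attias, Dagan, Daskalakis, Yao and Zampetakis [1]. It treats covering methods for Lipschitz mappings and a predictor–corrector method for smooth ones.

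## The Degree of Approximation

Let $\eta\ge0$ be a tolerance. We label a proper point $v$ as follows.

*Case 1.* If $f_k(v)>\eta$ for some $k\ge1$, the *type* of $v$ is the first such $k$, and $a(v)=-\nabla f_k(v)$.

*Case 2.* Otherwise $v$ has type 0, and $a(v)=-\nabla f_0(v)=\nabla g(v)$.

For $\eta=0$ these are Hansen's columns.

Consider a terminal set. Let $k(j)$ be the type of $v^j$, and $\ell_j$ the linearization of $f_{k(j)}$ at $v^j$. Let $y$ be the total weight of the members of type 0. If $y>0$, define
$$\hat\lambda_k=\frac1y\sum_{k(j)=k}w_j\quad(k\ge1),\qquad U=-\frac1y\sum_jw_j\ell_j(0).$$
Let $\hat z$ be any convex combination of the proper members with $f_k(\hat z)\le\eta$ for all $k\ge1$. A member of type 0 will do, and so will the combination used in [5].

**Theorem 1.** *Suppose that either*

(A) *$\eta=0$, and some $z^0\in S$ has $f_k(z^0)<0$ for $k=1,\dots,m$; or*

(B) *$\eta=\theta\delta$ with a fixed $\theta>G$, and $\Lambda$ is not empty.*

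*Then for all large $D$ every terminal set has $y>0$, and*
$$\operatorname{dist}(\hat\lambda,\Lambda)\le C\omega(\delta),\qquad 0\le U-g^*\le C\delta\,\omega(\delta),\qquad |g(\hat z)-g^*|\le C\delta .$$
*If $g$ is strongly concave, then also $|\hat z-z^*|^2\le C\delta\,\omega(\delta)$.*

Case (A) contains Hansen's convergence theorem. For gradients which are Lipschitz on bounded sets, the three errors are $O(D^{-1})$, $O(D^{-2})$ and $O(D^{-1})$. For linear programs $\omega=0$, so $\hat\lambda$ and $U$ are exact for all large $D$.

The number $U$ is an accuracy certificate of the kind studied in [11]. The combination of Hoffman's inequality with a curvature estimate, used below, is familiar from Luo and Tseng [9].

*Proof.* In case (A) put $\sigma=\min_{k\ge1}(-f_k(z^0))$; here $\Lambda$ is nonempty by the Kuhn–Tucker theorem. In case (B) put $z^0=z^*$ and $\sigma=0$. In both cases $\sigma+\eta>G\delta$ for large $D$.

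Suppose $y=0$, and let $v$ be a proper member. Whenever $w_j>0$, convexity gives
$$\nabla f_{k(j)}(v^j)\cdot(z^0-v)\le f_{k(j)}(z^0)-f_{k(j)}(v^j)+G\delta<0 .$$
Summing with weights $w_j$ and using (1), we contradict (2). Thus $y>0$.

The function $\max_{k\ge1}f_k$ has a positive minimum on the face $e\cdot z=q$ of $S$. For large $D$ no point of type 0 lies on that face. Therefore $u_0=0$, and
$$B:=1/y=1+\|\hat\lambda\|.$$

Put $\nu=u/y$ and $\mathcal L(z)=g(z)-\sum\hat\lambda_kf_k(z)+\nu\cdot z$. By (1), the affine function $\nu\cdot z-y^{-1}\sum w_j\ell_j(z)$ is constant and equal to $U$. Convexity and (4) then give
$$\mathcal L(z)\le U\quad\text{for all }z\in\mathbb R^d,\qquad U\le\mathcal L(\hat z)+B\delta\,\omega(\delta). \tag{5}$$
In particular $U\ge\mathcal L(z^*)\ge g^*$. If $\hat\lambda_k>0$, some member has type $k$, and so
$$\eta-G\delta<f_k(\hat z)\le\eta. \tag{6}$$
Since $\nu\cdot\hat z=0$, we obtain
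$$g(z^0)+\sigma\|\hat\lambda\|\le U\le g(\hat z)+(G\delta-\eta)\|\hat\lambda\|+B\delta\,\omega(\delta). \tag{7}$$

For a fixed $\lambda^0\in\Lambda$ we also have $g(\hat z)\le g^*+\eta\|\lambda^0\|$. Substitution in (7) gives, in cases (A) and (B) respectively,
$$(\sigma-G\delta-\delta\omega(\delta))\|\hat\lambda\|\le g^*-g(z^0)+\delta\omega(\delta),$$
$$(\theta-G-\omega(\delta))\|\hat\lambda\|\le\theta\|\lambda^0\|+\omega(\delta).$$
Hence $B$ is bounded. From (7) and $U\ge g^*$ we now get $g(\hat z)\ge g^*-C\delta$, which completes the third estimate.

For the other estimates we bound $U-g^*$ from both sides in terms of the error in $\hat\lambda$. Hoffman's theorem [7] states that the distance from a point to the solution set of a solvable finite linear system is at most a constant times the violation of the system. Apply it to (3) at $(\hat\lambda,\nu)$. The residuals are $r=\nabla\mathcal L(z^*)$ and $\rho=\mathcal L(z^*)-g^*\ge0$. Thus some $\lambda^*\in\Lambda$ satisfies
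$$\Delta:=\|\hat\lambda-\lambda^*\|\le H(|r|+\rho),$$
with $H>0$ independent of $D$.

For $0<\tau\le1$, evaluate the first inequality of (5) at $z^*+\tau r/|r|$, or at $z^*$ if $r=0$. By (4),
$$U-g^*\ge\rho+\tau|r|-B\tau\omega(\tau)\ge\tau\Delta/H-B\tau\omega(\tau). \tag{8}$$

Next let $\Theta=G+\eta/\delta$, which is a constant. For every $k\ge1$,
$$(\lambda_k^*-\hat\lambda_k)f_k(\hat z)\le\Theta\delta\,|\lambda_k^*-\hat\lambda_k|.$$
If $\hat\lambda_k>0$ this follows from (6). If $\hat\lambda_k=0$ it follows from $\lambda_k^*\ge0$ and $f_k(\hat z)\le\eta$. Put
$$\Gamma=g^*-g(\hat z)+\sum\lambda_k^*f_k(\hat z)\ge0 .$$
The second inequality of (5) now yields
$$U-g^*+\Gamma\le\Theta\delta\Delta+B\delta\,\omega(\delta). \tag{9}$$

Take $\tau=2H\Theta\delta$. Comparing (8) and (9), we find
$$\Theta\delta\Delta\le B\delta\,\omega(\delta)+B\tau\omega(\tau).$$
Hence $\Delta\le C\omega(\delta)$, and by (9) both $U-g^*$ and $\Gamma$ are at most $C\delta\omega(\delta)$.

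Finally, $z^*$ maximizes $g-\sum\lambda_k^*f_k$ over $z\ge0$, with value $g^*$. If $g$ is strongly concave, it follows that $\Gamma\ge c|\hat z-z^*|^2$. ∎

## A Correspondence with Error of the Second Order

In Theorem 1 the bound $U$ is more accurate than the value at $\hat z$. A different choice of columns removes this discrepancy.

Suppose that all gradients have Lipschitz constant $L_0>0$ on $S$, and that $\kappa\ge1+\|\lambda^*\|$ for some $\lambda^*\in\Lambda$. Put
$$L=(1+\kappa)L_0,\qquad \Phi=f_0+\kappa\max(0,f_1,\dots,f_m).$$
Let $\Phi_v$ be obtained from $\Phi$ by linearizing $f_0,\dots,f_m$ at $v$. Let $v^+$ minimize $\Phi_v(z)+\frac L2|z-v|^2$ over $S$. This is a quadratic program which uses only values and first derivatives at $v$. The step, and inequality (10) below, are standard in composite minimization [3, 12].

**Theorem 2.** *Under these assumptions, let $a(v)=v^+-v$. For every $D$ and every terminal set,*
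$$g(\bar z)\ge g^*-\frac{Ldq^2}{8D^2},\qquad f_k(\bar z)\le\frac{Ldq^2}{8D^2}\quad(k=1,\dots,m).$$

*Proof.* By (1), $\langle v^+\rangle-\bar z$ is a positive multiple of $u_0e-u$. Taking $z=\bar z$ and $z'=\langle v^+\rangle$ in (2), we see that $\langle v^+\rangle=\bar z$.

On $S$ we have $\Phi_v\le\Phi\le\Phi_v+\frac L2|\cdot-v|^2$. Strong convexity of the subproblem therefore gives
$$\Phi(v^+)+\tfrac L2|z^*-v^+|^2\le-g^*+\tfrac L2|z^*-v|^2. \tag{10}$$
Take means and apply Jensen's inequality on the left. On the right use $\langle|z^*-v|^2\rangle=|z^*-\bar z|^2+\langle|v-\bar z|^2\rangle$. Each coordinate has variance at most $h^2/4$, so
$$\Phi(\bar z)+g^*\le Ldh^2/8 .$$
This gives the first assertion. If $\phi=\max(0,f_1(\bar z),\dots,f_m(\bar z))$, then $g(\bar z)\le g^*+\|\lambda^*\|\phi$. Thus $\Phi(\bar z)+g^*\ge\phi$, which gives the second. ∎

If a strictly feasible point is available, moving a fraction $O(D^{-2})$ of the way toward it makes $\bar z$ feasible without changing the order of the error.

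## Two Examples

The first example shows that the three orders in Theorem 1 are attained with Hansen's columns. Let $d=2$, $q=4$ and
$$g=z_1-z_1^2/4,\qquad f_1=z_1-1+4(z_2-1),\qquad f_2=z_1-1-4(z_2-1).$$
Condition (A) holds. The unique solution is $z^*=(1,1)$, with $g^*=3/4$ and $\Lambda=\{(1/4,1/4)\}$.

If $D\equiv2\pmod4$, every grid point has $|v_2-1|\ge h/2$. Points of type 0 therefore have $v_1\le1-2h$. For large $D$ a terminal set is close to $z^*$, so $u_0=0$ and $u=0$. The first coordinate of the vector equation in (1) gives
$$\hat\lambda_1+\hat\lambda_2\ge\tfrac12+h .$$
Moreover $\hat z_1\le1-h$, so
$$g(\hat z)\le g^*-h/2,\qquad U\ge\mathcal L(1-2h,1)\ge g^*+h^2 .$$

The second example concerns Theorem 2. It shows that no method using only values and first derivatives at grid points achieves error $o(D^{-2})$ uniformly over problems with bounded second derivatives. Let $d=q=1$ and $f_1=z-3/4$, and let $D$ be large and odd. Put
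$$\psi(t)=\sin^2(\pi t)\sin(2\pi t),\qquad g_\pm(z)=-\tfrac12(z-\tfrac12)^2\pm ch^2\psi(z/h),$$
where $c=1/(2\max|\psi''|)$. The two functions agree to first order on the grid, and $-3/2\le g_\pm''\le-1/2$. Since $g_\pm'(1/2)=\mp2\pi ch$, their maximizers lie on opposite sides of $1/2$, at distances between $4\pi ch/3$ and $4\pi ch$. Any point therefore loses at least $(2\pi ch/3)^2$ in one of the two problems.

## The Number of Iterations

We return to Hansen's columns, with $\eta=0$. Since [5] does not specify the starting corner or the treatment of ties, we fix a standard form of the algorithm [16].

The unit column of row 0 serves as an artificial column. A *position* consists of $d$ members of a primitive set whose columns, together with the artificial one, form a feasible basis. The first position is at the corner $z=0$ and consists of points carrying the other unit columns. Each iteration adjoins the point completing the next primitive set and pivots its column into the basis.

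The algorithm stops as soon as the artificial column can leave. Other ties are broken lexicographically, so that each position remains feasible for $b+(\epsilon,\epsilon^2,\dots,\epsilon^{d+1})$ with $\epsilon>0$ small. No position recurs, and each visited position satisfies (1) with $u_0>0$.

Let $N(D)$ be the number of iterations. Under (A), if the origin is not optimal, then $N(D)\ge cD$, since the terminal sets stay away from the origin. The upper bounds below do not use our assumption on the feasible region.

Only a bounded number of positions have no proper member, since all their points lie in $\{-h,0\}^d$. In any other visited position choose a *leading member* $v$: a proper member whose type comes last in the order $1,\dots,m,0$. Each grid point belongs to a bounded number of positions, so it suffices to count the points which occur as leading members.

Let $I\subset\{1,\dots,d\}$ be the set of rows of the position's unit columns. Let $K$ be the set of types of its proper members, and $K'$ the same set without the type of $v$. Then
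$$v_i=0\quad(i\in I),\qquad |f_k(v)|\le G\delta\quad(k\in K'), \tag{11}$$
because for $k\in K'$ we have $f_k(v)\le0$, while $f_k$ is positive at another member. Also $\sum w_j>0$, since otherwise $u=e$, whereas $|I|<d$. Finally,
$$\text{the $d$ vectors } e_i\ (i\in I)\text{ and }a(v^j)\text{ form a basis of }\mathbb R^d. \tag{12}$$
Indeed, the vectors $e_i$ and $e+a(v^j)$ form a basis, and (1) with $u_0>0$ places $e$ in the span of the vectors in (12).

**Theorem 3.** *Let the constraints be affine, and let $g(z)=c\cdot z+\chi(Ez)$, where $E$ is any matrix and $\chi$ is strongly concave with Lipschitz gradient. Then $N(D)\le CD$. In particular this holds for every linear or concave quadratic program with affine constraints.*

This class of objectives is taken from [9]. It includes that of Hansen's test problem.

*Proof.* There are finitely many pairs $(I,K)$, so fix one which occurs.

If $0\notin K$, then by (12) the vectors $e_i$ $(i\in I)$ and $\nabla f_k$ $(k\in K')$ are $d-1$ independent vectors. By (11), $v$ lies within $O(h)$ of a fixed line. There are $O(D)$ such points in $S$.

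Suppose $0\in K$, and let $W$ be the span of these same vectors. By (12), $W\ne\mathbb R^d$. Let $\xi$ be the first of $e,e_1,\dots,e_d$ which is not in $W$. For the perturbed right hand side, (1) reads
$$\sum w_j(\epsilon)a(v^j)+u(\epsilon)=(u_0(\epsilon)-\epsilon)e+\sum_i\epsilon^{i+1}e_i ,$$
with nonnegative weights and $u_0(\epsilon)\to u_0>0$.

Project this equation on $W^\perp$. The left side lies in the closed cone generated by the projections of the gradients $\nabla g(v^j)$ at members of type 0. The direction of the right side tends to that of the projection of $\xi$, which therefore lies in the cone. Hence some convex combination of these gradients belongs to $W'=W+\mathbb R\xi$.

Let $\pi$ be the orthogonal projection on $T=(W')^\perp$. We have shown that $|\pi\nabla g(v)|\le Ch$. Any two gradients of $g$ differ by a vector in the range of $E^{\mathsf T}$. By (12), this range and $W'$ therefore span $\mathbb R^d$, so $E$ is injective on $T$. Both $\xi$ and $T$ depend only on $(I,K)$.

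Let $v,v'$ be two leading members for this pair, and suppose that $x=v-v'$ satisfies $|\xi\cdot x|\le h$. Together with (11) this gives $|x-\pi x|\le Ch$, and hence $|x|\le C|Ex|+Ch$. If $\mu$ is the modulus of strong concavity of $\chi$, then
$$\mu|Ex|^2\le(\nabla g(v')-\nabla g(v))\cdot\pi x+(\nabla g(v')-\nabla g(v))\cdot(x-\pi x)\le Ch|x| .$$
These inequalities imply $|x|\le Ch$. Thus each slab $jh\le\xi\cdot z\le(j+1)h$ contains a bounded number of leading members, and $O(D)$ slabs cover $S$. ∎

**Theorem 4.** *Let all gradients be Lipschitz on $S$. For $(p,t)\in\mathbb R^d\times\mathbb R^m$, replace $g$ by $g-p\cdot z$, and replace $f_k$ by $f_k+p\cdot z-t_k$ for $k\ge1$. For every bounded box $X$ there is a constant $C$ such that, for all $M>0$,*
$$\operatorname{vol}\Big\{(p,t)\in X:\ \sup_D\frac{N(D)}D>M\Big\}\le\frac CM .$$
*Thus $N(D)=O(D)$ for almost every $(p,t)$.*

*Proof.* For each $D$ the run is determined by finitely many sign tests on continuous functions of $(p,t)$, so $N(D)$ is measurable. Below, $f_k$ denotes the unperturbed function, and constants are uniform on $X$.

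Fix $(I,K)$. Let $S_I$ be the face of $S$ on which $z_i=0$ for $i\in I$, and let $Y$ be the simplex of probability vectors indexed by $K$. Let $\pi$ be the orthogonal projection on
$$T=\{z:\ e\cdot z=0,\ z_i=0\ (i\in I)\}.$$
Write $p=\pi p+p'$, and for the moment fix $p'$ and the $t_k$ with $k\notin K'$. Define
$$\varphi(z,x)=-\pi\sum_{k\in K}x_k\nabla f_k(z),$$
$$\Psi(z,x)=\Big(\varphi(z,x),\ \big(f_k(z)+(\varphi(z,x)+p')\cdot z\big)_{k\in K'}\Big).$$
The map $\Psi$ from $S_I\times Y$ to $T\times\mathbb R^{K'}$ is Lipschitz. If $n$ is the dimension of the target, the domain has dimension $n+1$. Let $\mu$ be the image under $\Psi$ of the volume measure on the domain. It is a finite measure and does not depend on $D$.

Put $\beta=(\pi p,(t_k)_{k\in K'})$. Given a leading member $v$, let $x_k$ be the share of type $k$ in the total weight $\sum w_j$. Projection of (1) gives $|\varphi(v,x)-\pi p|\le Ch$. With (11) for the perturbed constraints, this shows that
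$$|\Psi(v,x)-\beta|\le Ch .$$

Choose one such pair $(v,x)$ for each distinct $v$. The parts of $S_I\times Y$ within $h/3$ of these pairs are disjoint. Each has volume at least $ch^{n+1}$, and each is mapped into a ball of radius $Ch$ about $\beta$. The number of leading members is therefore at most $CD\mu^*(\beta)$, where $\mu^*(\beta)$ is the supremum of $\mu(O)/\operatorname{vol}(O)$ over balls $O$ centered at $\beta$.

If $n=0$, then $\mu^*$ is a constant. Otherwise the Hardy–Littlewood inequality [13, Theorem 7.4] states that $\operatorname{vol}\{\mu^*>M\}$ is at most $3^n/M$ times the total mass of $\mu$. Integrating over the parameters held fixed, and summing over $(I,K)$, proves the theorem. ∎

The exceptional problems can be far worse, even when all functions are polynomials.

**Theorem 5.** *If $d\ge2$ and $g,f_1,\dots,f_m$ are polynomials, then $N(D)\le CD^{d-1}$. For every $d\ge3$ and $\varepsilon>0$ there is a problem satisfying* (A), *with a concave polynomial objective and one affine constraint, such that*
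$$N(D)\ge D^{d-1-\varepsilon}\qquad\text{for all large }D.$$

*Proof of the upper bound.* If $I$ is nonempty, the leading member is one of the $O(D^{d-1})$ grid points on the boundary of $S$. Suppose then that all members are proper.

If two types occur, then $f_k(v)\le0<f_k(v')$ for some $k\ge1$ and two members $v,v'$. If only the type $k$ occurs, put $\psi_k=\partial_1f_k-\partial_2f_k$. By (1), $\langle\psi_k\rangle=0$, and by (12), $\psi_k$ does not vanish at all members. In either case two members are joined by a segment on which one of finitely many fixed polynomials has a zero without vanishing identically.

These segments have directions in $\{-1,0,1\}^d$. They lie on $O(D^{d-1})$ lines, because the last proper grid point on each line is within $\delta$ of the boundary of $S$. The degrees of the polynomials bound the number of such segments on a line, and each segment belongs to a bounded number of positions. ∎

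*Proof of the lower bound.* We construct an objective for which single grid steps in $s_i$ force a long movement in $s_{i+1}$.

*The problem.* Choose an integer $\alpha\ge2$ with $(d-1)/\alpha<\varepsilon$. Choose distinct primes $P_1,\dots,P_{d-2}>d^2$, with product $P$. Introduce the affine coordinates
$$x_i=s_i-(d-i)\quad(1\le i<d),\qquad x_d=s_d-\sum_{i=1}^{d-2}s_i/P_i .$$
The point $z^0$ at which $x=0$ has positive coordinates, and $e\cdot z^0=d-1$. At a grid point $Px_d/h$ is an integer, and it is divisible by $P_i$ exactly when $s_i/h$ is.

For $2\le i\le d-1$ choose, by interpolation, a polynomial $\rho_i$ such that for integers $|j|\le3P$,
$$\rho_i(j/P)=\begin{cases}1&\text{if $P_{i-1}$ divides }j,\\-1&\text{otherwise.}\end{cases}$$
Let $r\ge4$ be an even integer exceeding their degrees. Define the polynomials
$$R_i=x_1^{\alpha r}\rho_i(x_d/x_1^\alpha),\qquad Q=x_1^{\alpha r}+x_d^r,$$
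$$F_0=x_1^2+x_d^2+\sum_{i=2}^{d-1}(x_i^2Q-x_iR_i).$$

Both $Q$ and $R_i$ are homogeneous of degree $r$ in $(x_1^\alpha,x_d)$. Near $x=0$ their gradients in $(x_1,x_d)$ are thus $O(Q^{1-1/r})=o(Q^{1/2})$. The second derivative of $F_0$ in a direction $\zeta$, with $\zeta'=(\zeta_1,\zeta_d)$, is
$$(2+o(1))|\zeta'|^2+\sum_{i=2}^{d-1}\big[2Q\zeta_i^2+2\zeta_i(2x_i\nabla Q-\nabla R_i)\cdot\zeta'\big]$$
as $x\to0$. Each bracket is at least $-o(1)|\zeta'|^2$. Hence $F_0$ is convex on some ball $|x|\le\beta$. It is nonnegative there, since its value and gradient vanish at $0$.

Now put
$$F=F_0+(|x|/\beta)^{2n},\qquad V=2n\beta^{-2}(|x|/\beta)^{2n-2}.$$
The added term has gradient $Vx$, and its Hessian is at least $V$ times the identity. For large $n$ this dominates the Hessian of $F_0$ throughout $|x|\ge\beta$. Fix such an $n$, large enough also that
$$\gamma:=\frac r{2n-1}<\frac1\alpha .$$
Then $F$ is a nonnegative convex polynomial which vanishes only at $z^0$. The problem is
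$$g=e\cdot z-F,\qquad f_1=e\cdot z-d,\qquad q=d+1 .$$

*The path.* Let the weights move linearly from each basic solution to the next, using one unit of time for each iteration. Equation (1) holds throughout. Put $\bar z=0$ when $\sum w_j=0$. Then $\bar z$ is continuous in time, because (1) forces $u>0$, and hence $\bar z=0$, whenever $\sum w_j$ is small. In one iteration each $s_i(\bar z)$ varies by at most $h$.

The path starts with $x_1(\bar z)<0$. Since $z^0$ is interior to the feasible region and $\nabla g(z^0)=e$, we have $g^*>d-1$. As $g\le e\cdot z$, Theorem 1 shows that the path ends with $x_1(\bar z)$ above a positive constant.

Fix a small $c_0>0$, to be specified below, and put $\ell=c_0h^{1/\alpha}$. For large $D$ there is a time interval $J$ during which $\langle x_1\rangle$ passes from $h^{1/\alpha}$ to $h^{1/\alpha}+\ell$ and stays between these values. The following estimates are uniform on $J$.

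All proper members now have type 0, and (1) gives
$$\langle\nabla_zF\rangle=\nu+\tau e,\qquad \nu\ge0,\qquad \nu\cdot\bar z=0,$$
for some real $\tau$. Some coordinate of $\bar z$ is positive, so $\tau$ is bounded. By convexity,
$$F(\bar z)\le\langle\nabla_zF(v)\cdot(v-z^0)\rangle\le\tau\langle x_1\rangle+O(h)=o(1).$$
Thus $\bar z\to z^0$, and $\nu=0$ for large $D$. Since $e\cdot z-x_1$ is constant, we conclude that $\langle\partial F/\partial x_i\rangle=0$ for $i\ge2$. Explicitly,
$$\langle(2+V)x_d\rangle=\sum_{i=2}^{d-1}\Big\langle x_i\frac{\partial R_i}{\partial x_d}-x_i^2\frac{\partial Q}{\partial x_d}\Big\rangle, \tag{13}$$
$$\langle(2Q+V)x_i\rangle=\langle R_i\rangle\qquad(2\le i\le d-1). \tag{14}$$

On the current primitive set $x_d$ varies by less than $2h$, and
$$1-o(1)\le x_1^\alpha/h\le(1+c_0)^\alpha+o(1).$$
The derivatives in (13) are $O((|x_d|+h)^{r-1})$, and $V=o(1)$. Hence $|\langle x_d\rangle|\le o(1)(|\langle x_d\rangle|+h)$, so $|x_d|\le3h$ on the set.

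It follows that $Q$ and $R_i$ are $O(h^r)$. If $c_0$ is small enough, depending only on $\alpha$, $r$ and the $\rho_i$, then by continuity
$$|R_i/h^r-\rho_i(x_d/h)|\le\tfrac12. \tag{15}$$

Let $2\le i\le d-1$. If $|\langle x_i\rangle|\ge2h$, then $x_i$ has constant sign on the set and $|x_i|\ge|\langle x_i\rangle|/2$. Equation (14) then gives $|\langle x_i\rangle|^{2n-1}=O(h^r)$. Thus in all cases $|x|=O(h^\gamma)$, and
$$0\le2Q+V\le Ch^{r-\gamma}. \tag{16}$$

Suppose that at some time in $J$ we have $\langle s_{i-1}\rangle=jh$ with $j$ an integer. The values of $s_{i-1}$ on the set are consecutive multiples of $h$, so every member of positive weight has $s_{i-1}=jh$.

If $P_{i-1}$ divides $j$, then (15) gives $\langle R_i\rangle\ge h^r/2$. By (14) and (16), some member has $x_i\ge ch^\gamma$, so $\langle x_i\rangle\ge ch^\gamma-h\ge\ell$ for large $D$. Otherwise the same argument applies with the signs reversed. At every such time, therefore,
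$$\langle x_i\rangle\ge\ell\ \text{ if $P_{i-1}$ divides $j$},\qquad \langle x_i\rangle\le-\ell\ \text{ otherwise.} \tag{17}$$

*The count.* Call a subinterval of $J$ an *$i$-sweep* if the values of $\langle s_i\rangle$ at its endpoints differ by at least $\ell$. The interval $J$ is a 1-sweep.

In an $i$-sweep with $i\le d-2$, the mean $\langle s_i\rangle$ passes through at least $\ell/h-1$ consecutive multiples of $h$. Mark the first time it reaches each of them. Consider the intervals between the marks for $jh$ and $(j+1)h$, with $j$ divisible by $P_i$. They have disjoint interiors, and for large $D$ there are at least $\ell/(2P_ih)$ of them. By (17), each is an $(i+1)$-sweep.

By induction, $J$ contains at least $c(\ell/h)^{d-2}$ sweeps of index $d-1$ with disjoint interiors. Each lasts at least $\ell/h-2$ units of time. Consequently
$$N(D)\ge c'(\ell/h)^{d-1}\ge c''D^{(d-1)(1-1/\alpha)},$$
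which exceeds $D^{d-1-\varepsilon}$ for all large $D$. ∎

The lower bound does not use the rule for breaking ties.

## References

[1] I. Attias, Y. Dagan, C. Daskalakis, R. Yao and M. Zampetakis, "Smoothed Analysis of Nash Equilibrium and Fixed Point Computation, and Efficiency of the Homotopy Method," arXiv:2501.10884, version of November 2026.

[2] B. C. Eaves, "Nonlinear Programming via Kakutani Fixed Points," Working Paper 294, Center for Research in Management Science, Berkeley, 1970.

[3] R. Fletcher, "A Model Algorithm for Composite Nondifferentiable Optimization Problems," *Mathematical Programming Study* 17 (1982), 67–76.

[4] W. W. Hager and M. S. Gowda, "Stability in the Presence of Degeneracy and Error Estimation," *Mathematical Programming* 85 (1999), 181–192.

[5] T. Hansen, "A Fixed Point Algorithm for Approximating the Optimal Solution of a Concave Programming Problem," Cowles Foundation Discussion Paper 277, 1969.

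[6] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, "Exponential Lower Bounds for Finding Brouwer Fixed Points," *Journal of Complexity* 5 (1989), 379–416.

[7] A. J. Hoffman, "On Approximate Solutions of Systems of Linear Inequalities," *Journal of Research of the National Bureau of Standards* 49 (1952), 263–265.

[8] H. W. Kuhn, "Simplicial Approximation of Fixed Points," *Proceedings of the National Academy of Sciences* 61 (1968), 1238–1242.

[9] Z.-Q. Luo and P. Tseng, "Error Bounds and Convergence Analysis of Feasible Descent Methods: A General Approach," *Annals of Operations Research* 46–47 (1993), 157–178.

[10] O. H. Merrill, *Applications and Extensions of an Algorithm that Computes Fixed Points of Certain Upper Semi-Continuous Point to Set Mappings*, Ph.D. thesis, University of Michigan, 1972.

[11] A. Nemirovski, S. Onn and U. G. Rothblum, "Accuracy Certificates for Computational Problems with Convex Structure," *Mathematics of Operations Research* 35 (2010), 52–78.

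[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004, Section 2.3.

[13] W. Rudin, *Real and Complex Analysis*, third edition, McGraw-Hill, 1987.

[14] R. Saigal, "On the Convergence Rate of Algorithms for Solving Equations that Are Based on Methods of Complementary Pivoting," *Mathematics of Operations Research* 2 (1977), 108–124.

[15] R. Saigal, "The Fixed Point Approach to Nonlinear Programming," *Mathematical Programming Study* 10 (1979), 142–157.

[16] H. Scarf, with the collaboration of T. Hansen, *The Computation of Economic Equilibria*, Yale University Press, 1973.

[17] M. J. Todd, *The Computation of Fixed Points and Applications*, Springer, 1976.

[18] M. J. Todd, "On the Computational Complexity of Piecewise-Linear Homotopy Algorithms," *Mathematical Programming* 24 (1982), 216–224.
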